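# How Many Objects Must a Non Model-Based Recognition Scheme Give Up?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A nontrivial recognition function cannot be consistent on all views of all 3-D point objects. We ask how many objects it must give up in order to be consistent on a fraction $\frac12+\gamma$ of the views of each remaining object. Our objects are ordered sets of $n$ points, seen under scaled orthographic projection. They are drawn uniformly from a ball around a prototype, throughout which the first four points are not coplanar. The function must be measurable, and may not give one label to more than two thirds of the objects.

We show that for $n\ge5$ the least fraction of objects given up is $\exp(-\gamma^{-1+o(1)})$ as $\gamma\to0$. This rate is attained by a two-valued function of five image points, whose decision boundary is folded at many scales. For $n=4$ the fraction is at least a constant times $\gamma^2$. In the same setting, the optimal error of a majority vote over $m$ random views is $\exp(-m^{1/3+o(1)})$ for $n\ge5$.

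## 1 Introduction

A non model-based recognition scheme applies a fixed function to the image, whichever objects it has learned. Moses & Ullman (1991), Burns *et al.* (1990) and Clemens & Jacobs (1990) proved that such a function is constant if it is invariant to viewing position for all point objects. Moses & Ullman showed that the same holds for the class of objects close to a prototype. They also allowed the function to err on about 14% of the views of each object, and found it still trivial, provided that similar objects have similar sets of bad views.

These results require the function to succeed on every object. Yet a function that divides a class in two may be expected to fail on borderline objects, and it remains useful if these are few. In this paper we ask how few they can be.

We first fix the terms. An *object* is an ordered set of points $X=(p_1,\dots,p_n)\in R^{3n}$, with $n\ge4$. A *recognition function* $f$ is a real Borel function of ordered $n$-point images, unchanged by translating, rotating or scaling the image. We write $f(X,u)$ for its value on the orthographic projection of $X$ along the unit vector $u$, and $\mathbb E$ for the uniform average over $u$.

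An object is *recognized with margin* $\gamma$ if $f$ takes a single value on at least a fraction $\frac12+\gamma$ of its views. This value is the object's *label*.

A *class* is a closed ball in $R^{3n}$, with its uniform probability measure $\mu$. It is *nondegenerate* if $p_1,\dots,p_4$ are non-coplanar in each of its objects. A function is *balanced* if no label is carried by more than $2/3$ of the class. For a fixed class, we study
$$\delta(\gamma)=\inf_{f\text{ balanced}}\ \mu\{X: X\text{ is not recognized with margin }\gamma\}.$$

If the proportion of views receiving a given value changed at a bounded rate with the object, the borderline objects would fill a layer of thickness at least proportional to $\gamma$. The true answer is far smaller. For every nondegenerate class with $n\ge5$, every $\epsilon>0$ and all small $\gamma$, we show that
$$\exp\left(-C\gamma^{-1}\log^2(1/\gamma)\right)\le\delta(\gamma)\le\exp\left(-\gamma^{-1+\epsilon}\right).$$
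The lower bound is proved in Section 2, and the upper bound in Section 3. In Section 4 we show that five points are necessary, and in Section 5 we apply the bounds to voting.

Earlier work in vision has described classes that have exact invariants (Basri & Moses 1999), and the variation of features and images over the viewing sphere (Ben-Arie 1990, Burns *et al.* 1990, Weinshall & Werman 1997). We know of no earlier estimate of $\delta$.

The closest mathematical work is that of Azzam *et al.* (2016). They construct a planar set whose Radon transform is Lipschitz in each direction. They also show, under a mild hypothesis, that the Lipschitz constants must be unbounded, because an indicator function does not belong to the Sobolev space $H^{1/2}$ (see also Brezis 2002). This obstruction is the first step of our lower bound, but by itself it gives only $\delta\ge\exp(-C\gamma^{-2})$. The correct exponent needs an additional $L^1$ estimate, and a construction whose bounds hold uniformly over directions.

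Throughout, $c$ and $C$ are positive constants that may depend on the class and on $\epsilon$.

## 2 A lower bound for every recognition function

We begin by reducing to two labels. Let $f$ be balanced, and suppose that it gives up at most 1% of the class, since otherwise our lower bounds hold trivially. Let $y$ be the least number such that the labels $\le y$ are carried by at least $1/10$ of the class. These labels are then carried by at most $1/10+2/3$ of it.

Replace $f$ by $+1$ where $f\le y$ and by $-1$ elsewhere, and put $P(X)=\mathbb Ef(X,u)$. Then
$$\mu(P\ge\gamma)\ge\tfrac1{10},\qquad \mu(P\le-\gamma)\ge\tfrac1{10},\tag{1}$$
and the original function gives up every object with $|P|<\gamma$.

**Claim 1:** For every class and every $0<\gamma\le1/4$, we have $\delta(\gamma)\ge\exp(-C\gamma^{-1}\log^2(1/\gamma))$.

**Proof:** Consider the fraction occupied by $\{P>0\}$ in the coordinate cube of side $r$ centered at $X$. It is continuous in $X$. Choose a slightly smaller ball concentric with the class, and a small $r$, both independent of $f$. The mean of the fraction over this ball is then within $1/20$ of $\mu(P>0)$. Hence there is a cube in which the fraction lies in $[1/20,19/20]$, and whose double is contained in the class.

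This cube is a product of $n$ cubes in $R^3$, one for each point. For independent variables, the variance of a function is at most the sum of its mean variances in the separate variables (Efron & Stein 1981). So for some $i$, and for a fraction at least $c$ of the positions of the other points, $\{P>0\}$ occupies between $c$ and $1-c$ of the cube of $p_i$.

Fix such a position. Moving $p_i$ along $u$ does not change the view from $u$. As a function of $p_i$, therefore, $P$ is an average of bounded functions, each constant along its own direction. Appendix 1 shows that $\{|P|<\gamma\}$ then has volume at least $\exp(-C\gamma^{-1}\log^2(1/\gamma))$ in the doubled cube of $p_i$. Integrating over the other points proves the claim. □

## 3 Recognition functions that attain the bound

**Claim 2:** Consider a nondegenerate class with $n\ge5$, and let $\epsilon>0$. For all small $\gamma$ there is a two-valued recognition function of the first five points that recognizes, with margin $\gamma$, all but a fraction $\exp(-\gamma^{-1+\epsilon})$ of the class. Each label is carried by a fraction $\frac12+o(1)$ of the class.

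### 3.1 A point in the plane

We first treat a simpler problem. A point $z\in R^2$ is observed through a random unit vector $\omega$ and the number $z\cdot\omega$. We want a score of moderate size whose mean jumps sharply across a curve.

**Claim 3:** Let $\epsilon>0$. For all large $N$ there are a polygon $\Omega$ and a continuous function $F(\omega,t)$, with $|F|\le N^{1+\epsilon}$, that have the following property. For every $z$ at distance more than $e^{-N}$ from $\partial\Omega$, the mean of $F(\omega,z\cdot\omega)$ is $1$ if $z\in\Omega$ and $-1$ otherwise. The polygons have bounded perimeter, and converge in measure to the square $|z_1|+|z_2|\le1$.

The proof is given in Appendix 2. The idea is that a boundary is resolved best from directions nearly parallel to it. We fold the boundary so that it runs in a different direction at each of $N$ scales. Each scale can then be resolved by its own share, about $1/N$, of the directions.

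### 3.2 Objects in space

An image of five points constrains the affine coordinates of the fifth point linearly (see Jacobs 1993). This resembles the planar problem, except that the distribution of $\omega$ depends on the unknown object. We show that a weight measured in the image removes this dependence exactly.

**Proof of Claim 2:** Write
$$p_5-p_1=\alpha_0(p_2-p_1)+\alpha_1(p_3-p_1)+\alpha_2(p_4-p_1).$$
Since the class is compact and nondegenerate, $\alpha=(\alpha_1,\alpha_2)$ has a bounded density. Choose $\rho$ so that $\mu(|\alpha_1|+|\alpha_2|\le\rho)=\frac12$.

In the image, let $d$ be the distance between the first two points. Let $x_i$ be the signed distance of the $i$th point from the directed line through them. Put $x=(x_3,x_4)$ and $\omega=x/|x|$. Then $x_5=\alpha\cdot x$. Define the score
$$S=\frac{d^2}{|x|^2}\,F\left(\omega,\frac{x_5}{\rho|x|}\right),$$
with $S=0$ if $d=0$ or $x=0$. The score is unchanged by translating, rotating or scaling the image.

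Fix an object. Let $v=p_2-p_1$ and $\nu=(u\times v)/|u\times v|$. The vector $\nu$ is uniform on the unit circle of $v^\perp$ and is independent of $d$, and $\mathbb Ed^2=\frac23|v|^2$. Moreover $x=B\nu$, where
$$B\nu=\big((p_3-p_1)\cdot\nu,\ (p_4-p_1)\cdot\nu\big)$$
is invertible on $v^\perp$. The map $\nu\mapsto\omega$ between circles has Jacobian $|\det B|/|x|^2$. Therefore
$$\mathbb ES=\frac{2|v|^2}{3|\det B|}\cdot\frac1{2\pi}\int_{S^1}F(\omega,\omega\cdot\alpha/\rho)\,d\omega .$$

The first factor is bounded below on the class, and $d/|x|$ is bounded above. Divide $S$ by $CN^{1+\epsilon}$, so that $|S|\le1$ on all views of the class. Outside a set of objects of measure $Ce^{-N}$ we now have $|\mathbb ES|\ge cN^{-1-\epsilon}$. The sign is positive exactly when $\alpha/\rho\in\Omega$.

It remains to turn the score into a two-valued function. Let $\vartheta\in[0,2\pi)$ be the angle of $\omega$, taken to be $0$ where $\omega$ is undefined. Put $f_T=1$ if $S>2\{T\vartheta\}-1$, and $f_T=-1$ otherwise. Here $\{\cdot\}$ denotes the fractional part.

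For each object $\vartheta$ has a density. By the Riemann–Lebesgue lemma, $\{T\vartheta\}$ becomes uniform and independent of $S$ as $T\to\infty$. Hence $\mathbb Ef_T\to\mathbb ES$ for each object. For large $T$ the difference is below $\frac12cN^{-1-\epsilon}$, outside a further set of measure $e^{-N}$.

Thus all but $Ce^{-N}$ of the class is recognized with margin $\frac14cN^{-1-\epsilon}$, and each label has measure $\frac12+o(1)$. Take the largest $N$ for which this margin is at least $\gamma$. Since $1/(1+\epsilon)>1-\epsilon$, the claim follows. □

## 4 Objects with four points

Four non-coplanar points have no affine coordinates to measure, so the construction does not apply to them. No other construction can replace it.

**Claim 4:** For a nondegenerate class with $n=4$, we have $\delta(\gamma)\ge c\gamma^2$.

**Proof:** Let $P$ be as in Section 2. In Appendix 3 we show that $\|\nabla P\|_{L^2(\mu)}\le C$, whatever the function $f$. Let $\bar P$ be $P$ truncated to $[-\gamma,\gamma]$. By (1), $\bar P$ is at $L^1$ distance at least $c\gamma$ from every constant. The Poincaré and Cauchy–Schwarz inequalities give
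$$c\gamma\le C\|\nabla\bar P\|_1\le C\,\mu(|P|<\gamma)^{1/2}.\qquad\square$$

## 5 Voting over several views

Let $f$ take the values $\pm1$, and suppose that $P=\mathbb Ef$ has each sign on at least a third of the class. We show a random object in $m$ independent random views, with $m$ odd, and take the majority of the values of $f$. The vote *errs* if it differs from the sign of $P$.

**Claim 5:** For a nondegenerate class, the infimum of the error probability over such functions is $\exp(-m^{1/3+o(1)})$ if $n\ge5$. If $n=4$, it is at least $c/m$ for large $m$.

**Proof:** On an object recognized with margin $\gamma$, the vote errs with probability at most $e^{-2m\gamma^2}$, by Hoeffding's inequality.

On any other object, the frequency of each value is within $\gamma$ of $\frac12$. Let $\pi$ be the probability of a given outcome of the vote. Comparison with fair coins by Cauchy–Schwarz gives $\frac14\le\pi(1-4\gamma^2)^{-m}$. The total error is therefore at least $\frac14(1-4\gamma^2)^m\delta(\gamma)$.

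For $n\ge5$, take $\gamma=m^{-1/3}$ and use Claims 1 and 2. For $n=4$, take $\gamma=m^{-1/2}$ and use Claim 4. □

## 6 Conclusion

We have measured the limitation of non model-based recognition by the fraction of objects that must be given up. For nondegenerate classes and balanced functions we found the following:

- With five or more points, the least fraction given up at margin $\gamma$ is $\exp(-\gamma^{-1+o(1)})$.
- With four points, it is at least $c\gamma^2$.
- With five or more points, the best majority vote over $m$ views errs with probability $\exp(-m^{1/3+o(1)})$.

Claim 1 needs no nondegeneracy, and it covers functions of unordered images as a special case. The construction is more restricted. It produces two labels, and it uses the identities and exact positions of five image points. We do not know whether its rate can be attained without correspondence, or in classes that contain flat objects. The exact power of $\gamma$ for four points also remains open.

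## Appendix 1

In this appendix we prove the estimate used in Claim 1. Let $Q$ be the unit cube centered at the origin of $R^3$.

**Claim 6:** Let $f_u(z)$ be jointly measurable, bounded by 1 in absolute value, and constant on lines parallel to $u$. Let $P=\mathbb Ef_u$, and suppose that $\{P>0\}$ occupies between $c_0$ and $1-c_0$ of $Q$, where $c_0>0$. Then for $0<\gamma\le1/4$ the volume $V$ of $\{z\in2Q:|P(z)|<\gamma\}$ is at least $\exp(-C\gamma^{-1}\log^2(1/\gamma))$. The constant $C$ depends only on $c_0$.

**Proof:** We measure the area of the boundary of $\{P>0\}$ at successive scales. We show that, down to scale $V$, the sum of these areas is bounded and yet grows exponentially.

Let $\phi$ be a smooth radial probability density, positive exactly on the open unit ball. For $j\ge0$ put $\phi_j(z)=2^{3j}\phi(2^jz)$, and write
$$[G]_j=2^j\iint G(x,y)\,\phi_j(x-y)\,dx\,dy .$$
Let $e$ be the indicator of $\{P>0\}$. Let $\chi$ be smooth with $1_Q\le\chi\le1_{2Q}$, and let $v=\chi e$. Define
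$$A_j=\big[\chi(x)|e(x)-e(y)|\big]_j,\qquad B_j=\big[1_{|x|\le3}|P(x)-P(y)|^2\big]_j,\qquad S_k=\sum_{j=0}^kA_j .$$

*Two facts about $A_j$.* Divide the segment between two points of $Q$ into $2^{j+2}$ equal steps. The triangle inequality gives $\iint_{Q\times Q}|e(x)-e(y)|\le CA_j$. Hence $A_j\ge c_1>0$.

Next let $|z|\le2^{-j}$. Write $z=z'+(z-z')$ and average over $|z'-z/2|\le2^{-j-2}$. This gives
$$\|v(\cdot+z)-v\|_1\le C2^{-j}\big[|v(x)-v(y)|\big]_j\le C2^{-j}A_j.\tag{2}$$

*An upper bound for $S_k$.* Let $X_uw$ be the function on $u^\perp$ obtained by integrating $w$ along $u$. Its Fourier transform is the restriction of $\hat w$ to $u^\perp$. Averaging over $u$ gives
$$\mathbb E\|X_uw\|_2^2=c\int|\xi|^{-1}|\hat w|^2,\qquad \mathbb E\|\nabla X_uw\|_2^2=c\int|\xi||\hat w|^2.\tag{3}$$

Set $f_u$ to zero on the lines that miss the ball $|z|\le4$. The resulting average $P_0$ belongs to $L^2$ and equals $P$ in that ball. It satisfies $|\int P_0w|^2\le C\,\mathbb E\|X_uw\|_2^2$ for all test functions $w$. By (3) and duality, $\int|\xi||\hat P_0|^2\le C$. Since $\sum_j2^j(1-\hat\phi_j(\xi))\le C|\xi|$, we obtain $\sum_jB_j\le C$.

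From now on let $k$ satisfy $2^kV\le c_1/2$. For $j\le k$, at least half of $A_j$ comes from points $x$ with $|P(x)|\ge\gamma$. At such points, $e(x)\ne e(y)$ implies $|P(x)-P(y)|\ge\gamma$. Hence $B_j\ge\gamma^2A_j/2$, and
$$S_k\le C\gamma^{-2}.\tag{4}$$

*Growth of $S_k$.* Define $\Lambda w=\sum_{j\le k}2^j(w-\phi_j*w)$. We have
$$v(x)-v(y)=\chi(x)(e(x)-e(y))+(\chi(x)-\chi(y))e(y),$$
and $(e(x)-e(y))(P(x)-P(y))$ is never negative. Therefore
$$2^{j+1}\int(v-\phi_j*v)P=\big[(v(x)-v(y))(P(x)-P(y))\big]_j\ge\tfrac12\gamma A_j-C(2^{-j}B_j)^{1/2}.$$
Summing over $j$ and using $|f_u|\le1$, we get
$$\tfrac14\gamma S_k-C\le\int(\Lambda v)P\le\mathbb E\|X_u\Lambda v\|_1.\tag{5}$$

Let $w=\phi_k*v$. By (2), $\|\Lambda(v-w)\|_1\le CA_k$ and $\|\nabla X_uw\|_1\le\|\nabla w\|_1\le CA_k$. Also $|\xi||\hat\phi_k|^2\le C+C\sum_{j\le k}2^j(1-\hat\phi_j)$. Since $0\le v\le1$, it follows from (2), (3) and (4) that
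$$\mathbb E\|\nabla X_uw\|_2^2\le C(1+S_k)\le C\gamma^{-2}.$$

The function $X_u\Lambda w$ is supported in a fixed disc. It is obtained from $\nabla X_uw$ by a constant multiple of the multiplier
$$m(\xi)=\frac{\xi}{|\xi|^2}\sum_{j\le k}2^j\big(1-\hat\phi_j(\xi)\big).$$
The derivatives of order $l$ of the $j$th term are at most $C_l|\xi|^{-l}\min(2^{-j}|\xi|,2^j/|\xi|)$. So those of $m$ are at most $C_l|\xi|^{-l}$, uniformly in $k$. By Mikhlin's theorem, such a multiplier has norm at most $C/(q-1)$ on $L^q$ for $1<q\le2$ (Stein 1970).

Take $1/q=1-\theta/2$ with $\theta=1/\log(1/\gamma)$. Hölder's inequality gives
$$\mathbb E\|X_u\Lambda w\|_1\le\frac C\theta\,\mathbb E\Big(\|\nabla X_uw\|_1^{1-\theta}\|\nabla X_uw\|_2^{\theta}\Big)\le CA_k\log(1/\gamma).$$

Since $S_k\ge c_1k$, the constant in (5) is absorbed once $k\ge C/\gamma$. From then on,
$$S_k-S_{k-1}=A_k\ge\frac{c\gamma}{\log(1/\gamma)}\,S_k .$$
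By (4), this can continue for at most $C\gamma^{-1}\log^2(1/\gamma)$ steps. Hence $2^kV>c_1/2$ for some $k\le C\gamma^{-1}\log^2(1/\gamma)$. □

## Appendix 2

In this appendix we prove Claim 3. We describe a folded curve, state two claims about it, show that they suffice, and then prove them.

The gradual turning of segments comes from the Venetian blind and Kakeya constructions (Davies 1952, Falconer 1986, Keich 1999). The control of all lines through martingales and nets follows Shmerkin & Suomala (2018). Our conditioning argument is in the spirit of the local lemma (Erdős & Lovász 1975).

It suffices to obtain $|F|\le CN^{1+7\epsilon}$ when $\epsilon=1/L$ for an integer $L\ge10$. Let $N$ be large, and put
$$M=2L,\quad q=1+6\epsilon,\quad K=\log^2N,\quad\beta=\frac{\epsilon}{4N},\quad s_k=1+k\beta,\quad\ell_k=M^{-k}.$$
Let $D$ be the least integer with $M^{-D}\le\beta/4$. Then $D\le C\log N$.

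**Folding.** A *piece of level* $k$ is a segment of slope $\sigma s_k$, where $\sigma=\pm1$, and of horizontal width $\lambda\in[\ell_k,2\ell_k)$. Let $k<N$. To *fold* the piece with parameter $U\in[\epsilon,1-\epsilon]$, put $\tau=\beta\lambda/(s_{k+1}+s_{k+D})$ and replace the piece by three consecutive segments:

| segment | slope | width |
|---|---|---|
| first | $\sigma s_{k+1}$ | $U(\lambda-\tau)$ |
| middle | $-\sigma s_{k+D}$ | $\tau$ |
| last | $\sigma s_{k+1}$ | $(1-U)(\lambda-\tau)$ |

The endpoints are preserved, and the graph moves vertically by at most $\beta\lambda$. The ends of the middle segment are the *corners* of the fold. The outer widths are at least $\ell_{k+1}$, and
$$\ell_{k+D}\le\tau\le\beta\ell_k\le4M\ell_{k+D}.$$

Cut the outer segments into pieces of level $k+1$, and the middle segment into pieces of level $k+D$. In each case start from a corner (the first corner, for the middle segment), cut off pieces of the least permitted width, and let the last piece absorb the remainder. This gives at most $6M$ *children*. Each new vertex differs from the first corner by one of at most $C$ vectors that do not depend on $U$.

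For a piece $e$ of level $\kappa\le k\le N$, *stage* $k$ of $e$ is the set of pieces obtained by folding repeatedly until no piece has level below $k$. Start with the segment from $(0,0)$ to $(1,1)$. Its stage $k$ is the graph of a function $h_k$, and we put $h=h_N$. Then
$$|h'|\le2,\qquad|h-h_k|\le C\beta\ell_k.\tag{6}$$

**Lines.** We identify a line with the function $g(x,y)=y-ax-b$. The *range* of a piece $p$ is the interval $R_p=g(p)$. A line is *admissible* for a piece $e$ of level $\kappa$ if $|a|\le s_\kappa-L\beta$. Write $i_t=L+t-\kappa$.

Let $g$ be admissible for $e$, and let $p$ be $e$ or a descendant of $e$. Let $p$ have level $t<N$, sign $\sigma$ and width $\lambda$, and let $J_p$ be the range of its middle segment. Then
$$|R_p|=(s_t-\sigma a)\lambda\ge i_t\beta\lambda,\qquad|J_p|\le\beta\lambda.\tag{7}$$
The outer segments have ranges of lengths $U(|R_p|+|J_p|)$ and $(1-U)(|R_p|+|J_p|)$. Both are at least $|J_p|$. This has two consequences.

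(A) The outer ranges have union $R_p$ and intersection $J_p$. In particular, the ranges of all descendants of $p$ lie in $R_p$.

(B) If $U$ is uniform, the value of $g$ at either corner has density at most $1_{R_p}/((1-2\epsilon)|R_p|)$.

Taking $a=0$ in (A) shows that $0\le h\le1$.

We also need to count the corners close to a line. A corner has level $t$ if it was made by folding a piece of level $t$. Define
$$T_k^e(g)=\sum\min(1,\beta\ell_t/\ell_k),$$
where the sum is over the corners $z$ arising from $e$ that have level $t<k$ and satisfy $|g(z)|\le\ell_k$.

**Claim 7:** The parameters can be chosen so that the following hold for every piece $e$ of the construction, every line $g$ admissible for $e$, and every $k$ with $\kappa\le k\le N$, where $\kappa$ is the level of $e$.

(a) The line meets at most $LKi_k^q$ pieces of stage $k$ of $e$.

(b) $\sum_{t=\kappa}^kT_t^e(g)\le K^2i_k^q$.

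**Claim 8:** Choose the parameters as in Claim 7. For $0\le k\le N$, let $\psi_k$ be a smooth odd function supported in $[-\ell_k,\ell_k]$, with $|\psi_k'|\le\ell_k^{-2}$. Then for all $|a|\le3$ and all $b$,
$$\sum_{k=0}^N\left|\int_0^1\psi_k(h(x)-ax-b)\,dx\right|\le N^{1+7\epsilon}.$$

**Proof of 3:** Let $\Omega=\{(x,y):|x|\le1,\ |y|\le h(1-|x|)\}$. Its boundary consists of four mirror images of the graph of $h$. By (6), it has bounded perimeter and converges to the square.

Let $v$ be the convolution of $1_\Omega$ with a fixed smooth radial probability density, scaled to have support of radius $\ell_N<e^{-N}$. Let $\mathcal R_\omega v(t)$ be the integral of $v$ over the line $z\cdot\omega=t$, and let $H$ be the Hilbert transform in $t$. The Radon inversion formula (Natterer 1986) states that the mean over $\omega$ of $(H\partial_t\mathcal R_\omega v)(z\cdot\omega)$ is $2v(z)$. So $F=H\partial_t\mathcal R_\omega v-1$ has the required means.

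To bound $F$, write
$$F(\omega,t)+1=\int_\Omega\Psi'(t-z\cdot\omega)\,dz,$$
where $\Psi$ is the Hilbert transform of the projection of the smoothing density. This function is odd, and satisfies $|\Psi(t)|\le C/(\ell_N+|t|)$ and $|\Psi'(t)|\le C/(\ell_N+|t|)^2$.

Suppose first that $|\omega_1|>3|\omega_2|$. By the divergence theorem, the integral is at most $\int_{\partial\Omega}|\Psi(t-z\cdot\omega)|\,ds$ in absolute value. Since $|h'|\le2$, the quantity $z\cdot\omega$ is monotone on each of the four arcs, with speed at least $c$. This gives the bound $C\log(1/\ell_N)\le CN$.

Otherwise, integrate first in $y$. We obtain four terms of the form
$$\pm\omega_2^{-1}\int_0^1\Psi\big(\omega_2(h(x)-ax-b)\big)\,dx,\qquad|a|\le3,\quad|\omega_2|\ge10^{-1/2}.$$
An even smooth partition of unity writes $\Psi(\omega_2\,\cdot)$ as a function bounded by $C$ plus $C\sum_k\psi_k$, with $\psi_k$ as in Claim 8. Hence $|F|\le CN^{1+7\epsilon}$. □

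**Proof of 7:** We reduce the claim for one piece to finitely many tests, show that random parameters pass them, and then treat all the pieces together.

*The tests.* Fix $e$, of level $\kappa<N$. Give a piece of sign $\sigma$ the weight $1$ if $\sigma a>0$, and the weight $\epsilon$ otherwise. Let $W_t(g,r)$ be the total weight of the pieces of stage $t$ of $e$ whose ranges meet $[-r,r]$. Put $r_k=\ell_kN^{-3}$ and
$$Y_t(y)=\sum_{t'>t}\min(1,\beta\ell_t/\ell_{t'})\,1_{|y|\le2\ell_{t'}} .$$

By (A), only lines for which $R_e$ meets $[-\ell_\kappa,\ell_\kappa]$ matter. For each $k$, choose a net of admissible lines that approximates each of these to within $r_k$ over the width of $e$, by a line whose slope has the same sign. Up to translation, the net can be taken to depend only on $\kappa$ and $k$. Its size is at most $C(\ell_\kappa/r_k)^2\le\exp(Ci_k\log N)$.

There is one test for each $k$ and each line $g$ of the corresponding net. For $t=\kappa,\dots,k-1$ in turn, consider the pieces of level $t$ arising from $e$ whose ranges meet $[-\ell_t,\ell_t]$. By (A), they are determined by the parameters already revealed. If some point of that interval lies in more than $LKi_t^q$ of their ranges, abandon the test. Otherwise reveal their parameters.

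The test *fails* if it is not abandoned and one of the following occurs.

(I) $W_t(g,2r_k)\le Ki_t^q$ for all $t<k$, but $W_k(g,2r_k)>Ki_k^q$.

(II) The sum of $Y_t(g(z))$ over the revealed corners $z$, with $t$ the level of $z$, exceeds $K^2i_k^q$.

A range of level $t$ has length at least $\beta\ell_t$. A test therefore reveals at most $C\beta^{-1}KN^q$ parameters at each level, and at most $N^4$ in all.

Suppose that no test fails. We show by induction on $k$ that $W_k(g,r_k)\le Ki_k^q$ for every admissible $g$. The case $k=\kappa$ is clear. Let $g'$ approximate $g$ in the $k$th net. The induction hypothesis, applied to lines parallel to $g'$, shows that the test of $g'$ is not abandoned. It also gives $W_t(g',2r_k)\le W_t(g,r_t)\le Ki_t^q$ for $t<k$. Since (I) does not occur,
$$W_k(g,r_k)\le W_k(g',2r_k)\le Ki_k^q .$$
This proves (a). For $t'\le k$, the inequality $|g(z)|\le\ell_{t'}$ implies $|g'(z)|\le2\ell_{t'}$. So (b) holds because (II) does not occur.

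*Independent parameters.* Let all parameters be independent and uniform, and let $\theta>0$ be a small constant. We use the fact that, for increments $\Delta$ revealed one at a time, the product of the factors $e^{\theta\Delta}/\mathrm E(e^{\theta\Delta}\mid\text{past})$ is a martingale of mean 1.

For (I), let $\Delta$ be the change in $W$ on folding a counted piece $p$ of level $t$ and weight $w$. Uncounted pieces have no counted children, and we always have $\Delta\le6M$. By (B), the probability that some new vertex has $|g|\le2r_k$ is at most $Cr_k/(\beta\ell_t)\le CN^{-2}$.

If no new vertex has $|g|\le2r_k$, each of the three segments contains at most one counted child. By (A), we then have $\Delta\le1+\epsilon$ if $0\in J_p$, and $\Delta\le0$ otherwise. By (7) and (B),
$$\Pr(0\in J_p)\le\frac{\beta}{(1-2\epsilon)(s_t-\sigma a)}\le\frac{w}{(1-2\epsilon)i_t}.$$
For $w=\epsilon$ we have used $s_t-\sigma a\ge1$ and $i_t\le2N$.

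Now $(1+\epsilon)/(1-2\epsilon)\le1+4\epsilon$. So for small $\theta$ and large $N$,
$$\log\mathrm E(e^{\theta\Delta}\mid\text{past})\le\theta(1+5\epsilon)w/i_t .$$
On the event (I), these logarithms sum to at most
$$\theta(1+5\epsilon)K\sum_{t<k}i_t^{q-1}\le\theta\,\frac{1+5\epsilon}{1+6\epsilon}\,Ki_k^q,$$
while $\sum\Delta>Ki_k^q-1$. By Markov's inequality, (I) has probability at most $\exp(-cKi_k)$.

For (II), note that $Y_t$ vanishes outside $[-\ell_t,\ell_t]$, and that $Y_t(y)\le C\log(1+\beta\ell_t/|y|)$. For small $\theta$ this gives $\int(e^{2\theta Y_t}-1)\le C\beta\ell_t\log N$.

Let $\Delta$ now be the sum of $Y_t(g(z))$ over the two corners of a fold. We use $e^{\theta(y+y')}\le\frac12(e^{2\theta y}+e^{2\theta y'})$, together with (7), (B), and the overlap bound in a test that has not been abandoned. The folds of level $t$ then contribute at most
$$\frac{C}{i_t\beta\ell_t}\cdot LKi_t^q\cdot\beta\ell_t\log N\le CKi_t^{q-1}\log N$$
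to the sum of the logarithms. So failure through (II) has probability at most $\exp(-\theta K^2i_k^q+CKi_k^q\log N)\le\exp(-cKi_k)$.

Since $K=\log^2N$, the failure probabilities of all the tests of $e$ sum to at most $\frac12N^{-5}$.

*All pieces together.* There are exponentially many pieces, so a union bound does not suffice. Instead we define a law $\Pi_e$ on the parameters of $e$ and its descendants, by downward induction on the level.

For levels $\ge N$ there is nothing to choose. Otherwise, choose the parameter of $e$ uniformly, and then choose the parameters for each child $p$ independently according to $\Pi_p$. Call this law $\Pi_e'$. Let $\Pi_e$ be $\Pi_e'$ conditioned on no test of $e$ failing. We show inductively that the condition has probability at least $1-N^{-5}$.

Name the descendants by their addresses in the $6M$-ary tree, and give unused addresses independent uniform parameters. Let $\Sigma$ be a finite set of addresses that contains the ancestors of each of its members. Under $\Pi_e'$, the joint density of the parameters in $\Sigma$, relative to the independent law, is at most $(1-N^{-5})^{-|\Sigma|}$. This follows by induction down the tree. The conditioning at each member of $\Sigma$ multiplies the density by at most $(1-N^{-5})^{-1}$, and each subtree disjoint from $\Sigma$ integrates to 1.

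The event that a given test fails after revealing exactly $\Sigma$ depends only on the parameters in $\Sigma$, and $|\Sigma|\le N^4$. Its probability under $\Pi_e'$ is thus at most twice its probability under the independent law. Summing over $\Sigma$ and over the tests gives at most $N^{-5}$, which completes the induction.

Under the law of the initial segment, almost surely no test of any piece fails. □

**Proof of 8:** Let $I_k$ be the $k$th integral, and put $G(x)=h(x)-ax-b$. Note that $|\psi_k|\le1/\ell_k$.

*The shape of a stage.* A piece of stage $k$ has level $k+t$ with $0\le t<D$. If $t\ge1$, it lies in the middle segment of a piece of level $k+t-D$. An interval of length $d$ meets at most $d/\ell_{k+t-D}+2$ of these middle segments. Hence an interval of length $C\ell_k$ meets $O(D)$ pieces of stage $k$.

For $t\ge1$, it also follows that the pieces of level $k+t$ in stage $k$ cover at most $\beta d+8M\ell_{k+t}$ of an interval of length $d$. Their absolute slopes exceed $s_k$ by $t\beta$. Summing over $t$, and using $D^2\beta\le1$ and (6), we get
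$$|h(x)-h(x')|\le(s_k+\beta)|x-x'|+C\beta\ell_k.\tag{8}$$

*Scales at which the line is too steep.* Let $j\ge0$ be the least integer with $s_j-|a|\ge L\beta$. For $0\le k\le\min(N,j-L-3)$ we have $|a|-s_k-\beta\ge(j-k-L-2)\beta$. By (8), for every $y$ and $r$,
$$\operatorname{diam}\{x:|G(x)-y|\le r\}\le\frac{2r+C\beta\ell_k}{(j-k-L-2)\beta}.$$
Taking $y=0$ and $r=\ell_k$, we see that these terms $|I_k|$ sum to at most $C\beta^{-1}\log N$. If $j>N+L+3$, the proof is complete. Otherwise, the case $k=j-L-3$ gives
$$\operatorname{diam}\{x:|G(x)-y|\le r\}\le C(r/\beta+\ell_j).\tag{9}$$
If $j<L+3$, then (9) is trivial. By (9), each of the at most $L+2$ remaining terms with $k<j$ is at most $C/\beta$.

*The other scales.* Let $j\le k\le N$, and put $i=L+k-j$. Call the pieces of stage $j$ *roots*. Every line of slope $a$ is admissible for every root. By (6) and (9), for each $y$ only $O(D)$ roots have ranges meeting $[y-\beta\ell_j,y+\beta\ell_j]$. By Claim 7(a), each $y$ therefore lies in at most $m_k=CDKi^q$ ranges of stage $k$. Here a root of level above $k$ counts as a single piece.

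The image of $dx$ under $h_k(x)-ax-b$ has density
$$Z_k=\sum_p\frac{1_{R_p}}{s_{\operatorname{level}(p)}-\sigma_pa}\le\frac{m_k}{i\beta},$$
where the sum is over stage $k$. By (6) and the bound on $\psi_k'$,
$$\Big|I_k-\int\psi_kZ_k\Big|\le C\beta\sup Z_k\le Cm_k/i .$$
These errors sum to at most $CDKN^q$. For $k<j+D$ we use $|\int\psi_kZ_k|\le2\sup Z_k$, and these terms sum to at most $CD^3K/\beta$.

Finally let $k\ge j+D$, so that $\ell_k\le\beta\ell_j$. Only a fixed set of $O(D)$ roots now contributes. Replace $s_{\operatorname{level}(p)}$ by $s_k$ in $Z_k$. This changes $\int\psi_kZ_k$ by at most $2m_kD/(i^2\beta)$, and the changes sum to at most $CD^2KN^q$.

The denominators are now $s_k-\sigma a\ge i\beta$, and depend only on the sign. By (A), a fold adds $1_{J_p}$ to the sum of the range indicators of each sign. So for either sign, that sum equals, almost everywhere, the sum of $1_{R_e}$ over the roots of that sign plus the sum of $1_{J_p}$ over all the folds made since stage $j$.

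Since $\psi_k$ is odd, $\int_{J_p}\psi_k=0$ unless an endpoint of $J_p$ lies in $[-\ell_k,\ell_k]$. In that case its absolute value is at most $2\min(1,\beta\ell_t/\ell_k)$, where $t$ is the level of $p$. What remains of the $k$th term is therefore at most
$$\frac C{i\beta}\sum_e\big(1+T_k^e(g)\big),$$
summed over the contributing roots, with $T_k^e=0$ if $e$ has level at least $k$. Claim 7(b) and summation by parts give $\sum_kT_k^e/i\le CK^2N^{q-1}$.

Adding all the contributions, we obtain $\sum_k|I_k|\le CN^q\log^6N\le N^{1+7\epsilon}$. □

## Appendix 3

In this appendix we show that $\|\nabla P\|_{L^2(\mu)}\le C$ for a nondegenerate class with $n=4$, whenever $|f|\le1$ and $P=\mathbb Ef$. The first step follows the averaging argument of Golse *et al.* (1988).

Apart from the image in which all points coincide, four-point images up to similarity form the compact manifold $CP^2$. We may approximate $f$ almost everywhere by smooth functions on this manifold bounded by 1. So it suffices to prove a uniform bound for smooth $f$.

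Represent an object by the invertible $3\times3$ matrix $X$ with columns $p_i-p_1$. Fix an object $X_0$ of the class. Let $\chi$ be a smooth cutoff, supported within a small distance $r$ of $X_0$ and equal to 1 near $X_0$. Put $w=\chi P$. We write $\Xi$ for the frequency matrix, and $\sigma_1\ge\sigma_2$ for its two largest singular values.

The function $f_u=f(\cdot,u)$ is unchanged by $X\mapsto X+ut^T$ for every $t\in R^3$. Differentiating $\chi f_u$ twice in these directions gives
$$\int(1+|\Xi^Tu|)^4\,|\widehat{\chi f_u}|^2\,d\Xi\le C_r .$$
The directions with $|\Xi^Tu|\le s$ have measure at most $Cs^2/(\sigma_1\sigma_2)$. Hence $\mathbb E(1+|\Xi^Tu|)^{-4}\le C/(\sigma_1\sigma_2)$. Cauchy–Schwarz in $u$ now gives
$$\int\sigma_1\sigma_2|\hat w|^2\le C_r.\tag{10}$$

Next, $P$ is unchanged by rotating or scaling the object. Let $A$ range over the identity and a basis of the skew matrices. Then $(AX)\cdot\nabla P=0$, and so
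$$(AX_0)\cdot\nabla w=(A(X_0-X))\cdot\nabla w+P\,(AX)\cdot\nabla\chi .$$
It follows that
$$\int\langle A,\Xi X_0^T\rangle^2|\hat w|^2\le Cr^2\|\nabla w\|_2^2+C_r.\tag{11}$$

Suppose that $\sigma_1\sigma_2$ and all the numbers $\langle A,\Xi X_0^T\rangle$ vanish. Then $\Xi X_0^T$ is symmetric, has trace zero and has rank at most one, so it is zero. Since $X_0$ is invertible, $\Xi=0$. This is the step that fails for five points.

By homogeneity,
$$|\Xi|^2\le C\Big(\sigma_1\sigma_2+\sum_A\langle A,\Xi X_0^T\rangle^2\Big).$$
Together with (10) and (11), this gives $\|\nabla w\|_2^2\le Cr^2\|\nabla w\|_2^2+C_r$. We choose $r$ so that $Cr^2\le\frac12$, and cover the class by finitely many such neighborhoods. □
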